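# Selecting a Missingness Model for Sequential Outcomes Is Easier than Testing Distinguishability

Claude

*Autonomous unpublished manuscript*

## Abstract

When two sequential outcomes are self-censoring, nonresponse at the second wave may be driven by the first response indicator or by the first outcome. Wang, Liu and Luo (2026) first test whether these two models are distinguishable and then choose between them. We ask which task needs more data when neither model is given a parametric form. Suppose that the covariate has $J$ strata, the second outcome has $K\le J$ levels, cells are balanced, and response probabilities are bounded away from zero. Up to logarithmic factors, the smallest Kullback–Leibler gap at which the true model can be selected from $n$ observations is $\sqrt{JK}/n$. The smallest gap at which distinguishability can be established is $J/n$. The difference comes from one arrow: dependence on the earlier outcome can be confirmed at the first rate, and dependence on the earlier response only at the second. One procedure attains all these rates without rank or completeness conditions. In contrast, the saturated likelihood ratio can favor the wrong model with probability tending to one at sample sizes where selection is possible.

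## 1 Introduction

In a two-wave survey, the chance that an outcome is recorded often depends on the outcome itself. Such self-censoring can be corrected when a fully observed covariate predicts the outcome without acting on response (D'Haultfœuille, 2010). If both waves are affected, the correction also depends on how the first wave influences response at the second. Graphical models make the alternatives explicit (Ma et al., 2003; Zuo et al., 2025).

Wang, Liu and Luo (2026) study two alternatives. In model $M_1$, the later response indicator $R_2$ depends on the earlier indicator $R_1$. In model $M_2$, it depends on the earlier outcome $Y_1$. Removing the distinguishing arrow from either gives a common submodel $M_\phi$. They identify both models nonparametrically and adapt the two-stage test of Vuong (1989), which ranks the models only after rejecting their indistinguishability.

Their selection theory concerns working models of fixed dimension, so the comparison reflects the fitted regressions as well as the graphs. Stratifying on the covariates removes this dependence, but produces many strata. Their application has 14,125 subjects, and its thirteen covariates and treatment arm would give 16,384 strata even after dichotomization. How much data does each of the two tasks then require?

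Existing results do not appear to answer this question. Shi (2015) and Liao and Shi (2020) calibrate Vuong-type tests uniformly for parametric and sieve models. Nabi and Bhattacharya (2023) develop goodness-of-fit tests for missing-data graphs. The closest minimax work that we know is that of Berrett and Samworth (2023), on testing whether data are missing completely at random. We know of no minimax result for choosing between two nonignorable graphs.

We make three contributions. First, we show that the distance to $M_\phi$ is controlled by two observable residuals, each of which vanishes under one candidate. Second, we give a procedure that selects first and confirms afterwards. Third, we prove lower bounds that match its guarantees up to logarithmic factors. For a binary second outcome and a Kullback–Leibler gap $\Delta$, selection needs about $\sqrt J/\Delta$ observations, whereas any valid test of distinguishability needs about $J/\Delta$.

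Section 2 fixes notation, and Section 3 describes the observed-data models. Section 4 gives the procedure and the minimax rates. Section 5 discusses limitations. All proofs are in the Appendix.

## 2 Framework and Notation

Let $X\in\{1,\dots,J\}$, $Y_1\in\{0,1\}$ and $Y_2\in\{1,\dots,K\}$. We take $2\le K\le J$, as the rank conditions of Wang, Liu and Luo (2026) require. Put $S_j=Y_j$ if $R_j=1$, and $S_j=*$ otherwise. We observe $n$ independent copies of $(X,S_1,S_2)$, with law $P$.

The full-data law has the form
$$
f(x,y_1,r_1)\,f(y_2\mid x,y_1)\,P(R_2=r_2\mid\cdot).
$$
The last factor depends on $(R_1,Y_2)$ in $M_1$, on $(Y_1,Y_2)$ in $M_2$, and on $Y_2$ alone in $M_\phi$. Fix $\eta\in(0,1/10]$.

**Assumption 1 (Positivity).** Each model is restricted to mechanisms with $P(R_2=1\mid\cdot)\ge\eta$.

The factors are otherwise unrestricted. We also write $M_1,M_2,M_\phi$ for the induced sets of observed-data laws, and define
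$$
\mathrm{KLIC}_M(P)=\min_{P'\in M}\mathrm{KL}(P\|P').
$$
For $s\in\{0,1,*\}$, rescale the cell probabilities as
$$
A_s(x,y)=JK\,P(X=x,S_1=s,S_2=y),\qquad B_s(x)=J\,P(X=x,S_1=s,S_2=*).
$$

**Assumption 2 (Balanced cells).** The true law belongs to the class $\mathcal F$ on which every $A_s(x,y)$ and $B_s(x)$ lies in $[\eta,1/\eta]$.

Assumption 2 makes $J$ and $K$ the effective numbers of categories. It does not require the covariate to be a strong predictor of $Y_2$.

We write $\mathbb E_x$ and $\mathbb E_y$ for uniform averages. For functions of $y$, let $\langle u,v\rangle=\mathbb E_y(uv)$. For functions of $(x,a)$ with $a\in\{0,1\}$, let $\langle u,v\rangle=\sum_a\mathbb E_x(uv)$. In both cases $\|\cdot\|$ is the associated norm. For a $J\times K$ matrix $G$ with rows $G_x$, let
$$
\|G\|_{\rm op}^2=\max_{\|v\|=1}\mathbb E_x\langle G_x,v\rangle^2 .
$$
Thus $\|G\|_{\rm op}$ is the largest singular value divided by $\sqrt{JK}$. Fix an error level $\alpha\in(0,1/4]$. Positive constants $c,C$ depend only on $(\eta,\alpha)$ and may change between occurrences.

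## 3 Observed-Data Restrictions under Competing Missingness Models

We begin by rearranging the response-odds equations of Wang, Liu and Luo (2026). Below, the functions $\xi_s(y)\in[0,1/\eta-1]$ are second-wave odds of nonresponse, and the functions $\zeta_a(x)\ge0$ are first-wave odds. Consider the equations
$$
B_a=\mathbb E_y(A_a\xi_a),\qquad a=0,1, \tag{1}
$$
$$
A_*=\zeta_0A_0+\zeta_1A_1,\qquad B_*=\zeta_0B_0+\zeta_1B_1, \tag{2}
$$
$$
(1+\xi_*)A_*=(1+\xi)(\zeta_0A_0+\zeta_1A_1),\qquad B_*=\mathbb E_y(A_*\xi_*). \tag{3}
$$

**Lemma 1.** *A law with positive cells belongs to*

- *$M_1$ if and only if (1) and (3) have a solution with $\xi_0=\xi_1=\xi$;*
- *$M_2$ if and only if (1) and (2) have a solution;*
- *$M_\phi$ if and only if (1) and (2) have a solution with $\xi_0=\xi_1$.*

Under $M_1$, the two groups of first-wave respondents share one odds function. Under $M_2$, first-wave nonrespondents look like a mixture of those groups within each stratum. To measure departures from these restrictions, put $m_s=\mathbb E_yA_s+B_s$ and $h_s=A_s/m_s$, and define
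$$
r_\xi(x,a)=B_a(x)-\mathbb E_y\{A_a(x,y)\xi(y)\},
$$
$$
D_x(w)=h_*(x,\cdot)-(1-w)h_0(x,\cdot)-wh_1(x,\cdot).
$$
With $\Xi=\{\xi\in[0,1/\eta-1]^K:\mathbb E_y\xi\ge\eta^2\}$, let
$$
Q_1=\min_{\xi\in\Xi}\|r_\xi\|^2,\qquad Q_2=\mathbb E_x\min_{0\le w\le1}\|D_x(w)\|^2 .
$$

**Theorem 1 (Distance to the Common Submodel).** *Let $P\in\mathcal F$. If $P\in M_j$, then $Q_j=0$, for $j=1,2$. In all cases,*
$$
\mathrm{KLIC}_{M_\phi}(P)\le C(Q_1+Q_2).
$$

Theorem 1 implies that $M_1\cap M_2=M_\phi$ within $\mathcal F$. When one candidate is true, the first-stage null hypothesis of Wang, Liu and Luo (2026), that the two best-fitting laws coincide, is therefore exactly $P\in M_\phi$. The constant $C$ does not deteriorate when the odds functions are poorly identified. The proof is in Appendix A.

## 4 Minimax Missingness Model Selection

### 4.1 Motivation

Define the laws at which one candidate is true and the other is wrong by at least $\Delta$:
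$$
\mathcal A_1(\Delta)=\{P\in\mathcal F\cap M_1:\mathrm{KLIC}_{M_2}(P)\ge\Delta\},
$$
$$
\mathcal A_2(\Delta)=\{P\in\mathcal F\cap M_2:\mathrm{KLIC}_{M_1}(P)\ge\Delta\}.
$$
Two sets of laws are *separable* if some rule based on $n$ observations decides between them with error probability at most $\alpha$ under every law in either set. The *critical gap* of a task in Table 1 is the infimum of the $\Delta>0$ for which its two sets are separable.

**Table 1.** Four tasks and their critical gaps.

| Task | First set | Second set | Critical gap |
|---|---|---|---|
| Select the true model | $\mathcal A_1(\Delta)$ | $\mathcal A_2(\Delta)$ | $\Delta_n^{\rm sel}$ |
| Confirm $Y_1\to R_2$ | $\mathcal F\cap M_1$ | $\mathcal A_2(\Delta)$ | $\Delta_n^{Y}$ |
| Confirm $R_1\to R_2$ | $\mathcal F\cap M_2$ | $\mathcal A_1(\Delta)$ | $\Delta_n^{R}$ |
| Test distinguishability | $\mathcal F\cap M_\phi$ | $\mathcal A_1(\Delta)\cup\mathcal A_2(\Delta)$ | $\Delta_n^{\phi}$ |

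The first task has an indifference zone in the sense of Bechhofer (1954): either answer is acceptable when both models fit to within $\Delta$.

Each candidate has only $K$ more parameters than $M_\phi$, which might suggest that $J$ matters little. The next result shows otherwise. Let $LR_n$ be the maximized log-likelihood of $M_1$ minus that of $M_2$.

**Proposition 1 (Failure of the Saturated Likelihood Ratio).** *Let $K=2$. There are a constant $\Delta>0$ and laws $P_J\in\mathcal A_1(\Delta)$ such that $P_J(LR_n<0)\to1$ whenever $n\to\infty$ and $n/J\to0$.*

The reason is that $M_2$ can fit an isolated nonrespondent using whichever of its two response functions is more convenient. Proposition 1 is proved in Appendix D. It does not conflict with the fixed-dimensional theory.

### 4.2 Selection Procedure

For $w\in[0,1]^J$ and a function $u$ of $y$, let $G(w,u)$ be the matrix with rows $D_x(w_x)-u\,h_*(x,\cdot)$, where the product is pointwise. Hats denote empirical versions. For constants $C_0,C_1,C_2$, set
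$$
\epsilon_1=C_1\sqrt{JK}\,(\log J)/n,\qquad \epsilon_2=C_2\sqrt{J(\log J)/n}.
$$

**Algorithm 1: Selection followed by confirmation**

*Step 1 (selection).* Compute $\hat r_\xi$ and $\hat r'_\xi$ from two disjoint halves of the sample. If $n\ge C_0\sqrt{JK}\log J$ and
$$
\min_{\xi\in\Xi}\langle\hat r_\xi,\hat r'_\xi\rangle>\epsilon_1,
$$
select $M_2$, mark the choice as confirmed, and stop. Otherwise select $M_1$.

*Step 2 (confirmation of $M_1$).* Take four disjoint batches of $N=\lfloor\eta n/(4J)\rfloor$ observations from every cell of $(X,S_1)$, in sample order. If this is impossible, or if $n<C_0J\log J$, stop without confirming.

(a) From batch 1, form
$$
\mathcal U=\{u\in[-1/\eta,1/\eta]^K:\min_w\|\hat G(w,u)\|_{\rm op}\le\epsilon_2\}.
$$
If $0\notin\mathcal U$, confirm and stop. Otherwise take $\hat u\in\mathcal U$ of largest norm and put $\varphi=\hat u/\|\hat u\|$, or $\varphi\equiv1$ if $\hat u=0$.

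(b) From batch 2, estimate each $\langle h_s(x,\cdot),\varphi\rangle$ by a median of means. Let $I_x$ be the interval of $w\in[0,1]$ on which the resulting estimate of $\langle D_x(w),\varphi\rangle$ has absolute value at most $\epsilon_2$. If some $I_x$ is empty, confirm and stop. Otherwise let $\bar w_x$ and $d_x$ be its midpoint and half-length.

(c) Estimate
$$
V_1=\mathbb E_x\|D_x(\bar w_x)\|^2,\qquad V_2=\mathbb E_x\,d_x^2\|h_1(x,\cdot)-h_0(x,\cdot)\|^2,
$$
replacing each squared norm by the inner product of its empirical versions from batches 3 and 4. Confirm if $\hat V_1>2\hat V_2+3\epsilon_2^2$.

Step 1 is a split-sample relative of the jackknife overidentification statistic of Chao et al. (2014). Kong and Valiant (2018) likewise assess fit with too few observations to estimate the fitted function. Step 2 learns an instrument $\varphi$ and uses it to bracket each mixing weight, in the manner of Anderson and Rubin (1949). This avoids minimizing a noisy quadratic over $J$ weights.

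### 4.3 Theoretical Guarantees

**Theorem 2 (Finite-Sample Guarantee).** *There are $C_0,C_1,C_2$, depending only on $(\eta,\alpha)$, such that for every $P\in\mathcal F\cap(M_1\cup M_2)$ the following hold together with probability at least $1-\alpha$.*

1. *The selected model $\widehat M$ satisfies $\mathrm{KLIC}_{\widehat M}(P)\le C\sqrt{JK}(\log J)/n$.*
2. *If the choice is confirmed, then $P$ does not belong to the other model.*
3. *If the choice is not confirmed, then $\mathrm{KLIC}_{M_\phi}(P)\le CJ(\log J)/n$.*

Theorem 2, proved in Appendix B, permits correct selection when most strata are empty. Our main result shows that neither of its rates can be improved by more than logarithmic factors.

**Theorem 3 (Minimax Critical Gaps).** *For all $n\ge1$ and $2\le K\le J$,*
$$
\frac{c}{(\log K)^4}\min\Big\{1,\frac{\sqrt{JK}}n\Big\}\le\Delta_n^{\rm sel}\le\Delta_n^Y\le C\,\frac{\sqrt{JK}\log J}{n},
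$$
*and each $\Delta_n\in\{\Delta_n^R,\Delta_n^\phi\}$ satisfies*
$$
\frac{c}{(\log J)^4}\min\Big\{1,\frac Jn\Big\}\le\Delta_n\le C\,\frac{J\log J}{n}.
$$
*The lower bounds persist if the true law must also satisfy the identification conditions in Theorems 1 and 2 of Wang, Liu and Luo (2026).*

For example, take $K=2$ and $n\approx J^{3/4}$. The true graph can then be selected at a gap of order $J^{-1/4}\log J$. Yet no rule that abstains on $M_\phi$ with probability $1-\alpha$ can reliably reach a decision, even at a gap of $c(\log J)^{-4}$. This limitation applies to every two-stage procedure with a uniformly valid first stage, whatever statistic it uses.

The two lower bounds have different sources. Confirming $R_1\to R_2$ contains a problem of testing $J$ inequalities, which we treat by moment matching (Juditsky and Nemirovski, 2002; Wu and Yang, 2016). For selection, we hide the identity of the graph in a product of random signs along a chain of about $\log K$ groups of strata. Information percolation (Abbe and Boix-Adserà, 2020; Polyanskiy and Wu, 2020) shows that the sample cannot connect the ends of the chain. Appendix C gives both arguments.

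## 5 Discussion

With many covariate strata, establishing that the two missingness models differ can cost polynomially more than choosing the right one. The extra cost is entirely that of confirming dependence on the earlier response indicator. Failure to reject indistinguishability therefore need not mean that the data are too weak to guide the choice.

The results have several limits. They assume that one candidate is true, and their bounds differ by logarithmic factors. The least favorable laws have nearly singular rank matrices, so stronger identification may allow faster rates. For the same reason, a small KLIC value need not imply a small bias for a full-data functional. Algorithm 1 establishes attainability; we have not calibrated its constants or studied its computational cost. Unbalanced cells, continuous variables and the case $K>J$ are not covered.

# Appendix

On $\mathcal F$, all $m_s$ and $h_s$ lie between two positive constants. We use this throughout.

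## A Details of the Observed-Data Restrictions

**Proof of Lemma 1.** In each model, let $\xi_a(y)$ be the odds of $R_2=0$ given $(Y_1,R_1,Y_2)=(a,1,y)$. Let $\zeta_a(x)$ be the odds of $R_1=0$ given $(X,Y_1)=(x,a)$, which is finite because the cells are positive. Then
$$
P(X=x,Y_1=a,R_1=1,Y_2=y)=\{1+\xi_a(y)\}A_a(x,y)/(JK),
$$
and the corresponding probability for $R_1=0$ is $\zeta_a(x)$ times this one. When $R_1=0$, the second-wave odds are $\xi_a$ under $M_2$ and $M_\phi$, and some function $\xi_*$ under $M_1$. Summing over the unobserved values gives (1) together with (2) or (3). Conversely, given a solution, these formulas define a full-data law with the required factorization and observed cells. ∎

**Proof of Theorem 1.** Under $M_1$, equation (1) gives $r_\xi=0$ and $\mathbb E_y\xi\ge\eta^2$, so $Q_1=0$. Under $M_2$, equation (2) gives $m_*=\zeta_0m_0+\zeta_1m_1$. Hence $D_x(\zeta_1m_1/m_*)=0$ and $Q_2=0$.

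For general $P\in\mathcal F$, let $\xi$ and $(w_x)$ attain $Q_1$ and $Q_2$. Put $\zeta_0=(1-w_x)m_*/m_0$ and $\zeta_1=w_xm_*/m_1$, so that $\eta^2\le\zeta_0+\zeta_1\le\eta^{-2}$. Define
$$
\tilde A_a=A_a,\quad\tilde B_a=\mathbb E_y(A_a\xi),\quad\tilde A_*=\sum_a\zeta_aA_a,\quad\tilde B_*=\sum_a\zeta_a\tilde B_a .
$$
All entries are at least $\eta^5$, and
$$
B_a-\tilde B_a=r_\xi(x,a),\qquad A_*-\tilde A_*=m_*D_x(w_x),
$$
$$
B_*-\tilde B_*=-m_*\mathbb E_yD_x(w_x)+\sum_a\zeta_ar_\xi(x,a).
$$
These arrays define a measure $\tilde P$ of some total mass $Z$, and $\tilde P/Z\in M_\phi$ by Lemma 1. Applying $\log t\le t-1$ twice gives
$$
\mathrm{KL}(P\|\tilde P/Z)\le\sum\Big\{P\log\frac P{\tilde P}+\tilde P-P\Big\}\le\sum\frac{(P-\tilde P)^2}{\tilde P}\le C(Q_1+Q_2),
$$
where the sums run over cells. ∎

The lower bounds need the following converse estimates.

**Lemma 2.** *Let $P\in\mathcal F$.*

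*(i) $\mathrm{KLIC}_{M_2}(P)\ge c\{\mathbb E_x\min_w\mathbb E_y|D_x(w)|\}^2$.*

*(ii) If $|\sigma_x|\le1$ and $\mathbb E_x\{\sigma_x(A_0+A_1)\}=0$ for every $y$, then $\mathrm{KLIC}_{M_1}(P)\ge c[\mathbb E_x\{\sigma_x(B_0+B_1)\}]^2$.*

**Proof.** By Pinsker's inequality, it suffices to bound $\|P-P'\|_1$ from below for laws $P'$ in the model. We may assume that $P'$ has positive cells, since otherwise the divergence is infinite.

For (i), there are weights with $D'_x(w'_x)=0$. Thus $\mathbb E_y|D_x(w'_x)|\le\sum_s\mathbb E_y|h_s-h'_s|$. Also,
$$
m_s\mathbb E_y|h_s-h_s'|\le\mathbb E_y|A_s-A'_s|+|m_s-m'_s|.
$$
Averaging over $x$ bounds $\mathbb E_x\mathbb E_y|D_x(w'_x)|$ by $C\|P-P'\|_1$.

For (ii), equation (1) for $P'$ gives
$$
\sum_a\mathbb E_x(\sigma_xB_a)=\sum_a\mathbb E_x\{\sigma_x(B_a-B'_a)\}+\sum_a\mathbb E_x\mathbb E_y\{\sigma_x\xi'(A'_a-A_a)\}.
$$
The right side is at most $\|P-P'\|_1/\eta$ in absolute value. ∎

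## B Proof of Theorem 2

We use two standard inequalities in addition to the scalar Bernstein inequality.

- **Matrix Bernstein** (Tropp, 2012, Theorem 1.6). Let $Z_i$ be independent centered $J\times K$ matrices of spectral norm at most $b$. Suppose $\sum EZ_iZ_i^\top$ and $\sum EZ_i^\top Z_i$ have spectral norm at most $v$. Then the spectral norm of $\sum Z_i$ exceeds $t$ with probability at most $(J+K)\exp\{-t^2/(2v+2bt/3)\}$.
- **Median of means** (Lugosi and Mendelson, 2019). Given $N\ge C\log(1/p)$ independent copies of a variable with variance $v$, where $p\le1/2$, the median of $\lceil8\log(1/p)\rceil$ block means has error at most $C\sqrt{v\log(1/p)/N}$ with probability at least $1-p$.

There is a bounded number of events below, and we choose the constants so that their failure probabilities sum to at most $\alpha$. By Theorem 1, $\mathrm{KLIC}_{M_\phi}\le C$ on $\mathcal F$. The bound associated with either step is therefore trivial if its condition on $n$ fails, and that step then confirms nothing. We assume the relevant condition in each subsection.

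### B.1 Selection step

Write $e_\xi=\hat r_\xi-r_\xi$ and $e'_\xi=\hat r'_\xi-r_\xi$. For a fixed function $v(x,a)$, extended by $v(x,*)=0$, the quantity $\langle v,e_\xi\rangle$ is a centered sample mean of
$$
v(X,S_1)\{1-R_2-R_2\xi(Y_2)\}.
$$
This variable is bounded by $C\|v\|_\infty$ and has variance at most $C\|v\|^2$.

Fix a linear space of functions $v$ of dimension at most $K+1$, with the norm
$$
|v|_n=\|v\|\sqrt{K/n}+\|v\|_\infty K/n .
$$
Its unit sphere has a $1/2$-net of at most $5^{K+1}$ points. Apply Bernstein's inequality at each net point and each of the $2^K$ vertices of the box containing $\Xi$. Since $e_\xi$ is affine in $\xi$, we obtain, with the required probability,
$$
|\langle v,e_\xi\rangle|\le C|v|_n\quad\text{for all $v$ in the space and all }\xi\in\Xi. \tag{4}
$$
Use (4) conditionally on the second half of the sample, with the span of the $\hat r'_\xi$. Use it again for $e'_\xi$, with the span of the $r_\xi$. Both spans have dimension at most $K+1$. Hence
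$$
\begin{aligned}
\big|\langle\hat r_\xi,\hat r'_\xi\rangle-\|r_\xi\|^2\big|
&=|\langle\hat r'_\xi,e_\xi\rangle+\langle r_\xi,e'_\xi\rangle|\\
&\le C(\|r_\xi\|+\|e'_\xi\|)\sqrt{K/n}+C(1+\|\hat r'_\xi\|_\infty)K/n .
\end{aligned}
$$

Bernstein's inequality for the stratum counts gives $\|\hat r'_\xi\|_\infty\le C\{1+J(\log J)/n\}$ for all $\xi$. The matrix inequality applies to $(\hat A'_a-A_a)/\sqrt{JK}$ with $b\le C\sqrt{JK}/n$ and $v\le CJ/n$. Since $n\ge K\log J$, it gives
$$
\|\hat A'_a-A_a\|_{\rm op}\le C\sqrt{J(\log J)/n}.
$$
Moreover, $\mathbb E_x(\hat B'_a-B_a)^2$ has expectation at most $CJ/n$. Markov's inequality now yields $\sup_\xi\|e'_\xi\|\le C\sqrt{J(\log J)/n}$. For $C_1$ large, these bounds imply
$$
\big|\langle\hat r_\xi,\hat r'_\xi\rangle-\|r_\xi\|^2\big|\le\tfrac12\|r_\xi\|^2+\epsilon_1\quad\text{for all }\xi\in\Xi .
$$
Consequently, Step 1 selects $M_1$ whenever $P\in M_1$. Whenever it selects $M_1$, we have $Q_1\le4\epsilon_1$.

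### B.2 Confirmation step

Every cell of $(X,S_1)$ has probability at least $2\eta/J$. For $C_0$ large, the batches therefore exist with the required probability. Condition on the values of $(X,S_1)$, so that the batches are independent.

The matrix inequality applies to $(\hat h_s-h_s)/\sqrt{JK}$ with $b\le2/N$ and $v\le C/N$. Multiplying rows or columns by bounded numbers increases the operator norm by at most a constant factor. Thus, for $C_2$ large,
$$
\|\hat G(w,u)-G(w,u)\|_{\rm op}\le\epsilon_2\quad\text{for all admissible }w,u. \tag{5}
$$
Put $\varphi(*)=0$. Given batch 1, the variable $\varphi(S_2)$ has mean $\langle h_s(x,\cdot),\varphi\rangle$ and variance at most $C$ in cell $(x,s)$. Take $p=c/J$ in the median-of-means bound. Then
$$
\text{every }\langle D_x(w),\varphi\rangle\text{ is estimated to within }\epsilon_2. \tag{6}
$$
In part (c), each empirical row is unbiased and has a covariance operator $\Sigma\preceq(C/N)I$ on a space of dimension $K$. If its mean is $v$, the inner product of two independent copies has variance
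$$
2\langle v,\Sigma v\rangle+\operatorname{tr}\Sigma^2\le C\|v\|^2/N+CK/N^2 .
$$
Rows are independent, so $\operatorname{Var}\hat V_j\le CV_j/n+CJK/n^2$ given the first two batches. Chebyshev's inequality gives
$$
|\hat V_j-V_j|\le V_j/4+\epsilon_2^2,\qquad j=1,2. \tag{7}
$$
The rest of the argument is deterministic on (5)–(7).

**Suppose $P\in M_2$.** There are weights with $D_x(w_x)=0$, so $0\in\mathcal U$ and $w_x\in I_x$. Since $D_x(\bar w_x)=(w_x-\bar w_x)(h_1-h_0)$, we have $V_1\le V_2$. By (7), $\hat V_1\le2\hat V_2+3\epsilon_2^2$. Step 2 therefore does not confirm.

**Suppose $P\in M_1$ and Step 2 does not confirm.** We show that $Q_2\le C\epsilon_2^2$. Averaging (3) over $y$ gives $m_*=\sum_a\zeta_am_a$. With $w_x=\zeta_1m_1/m_*$, it follows that
$$
D_x(w_x)=u\,h_*(x,\cdot),\qquad u=(\xi-\xi_*)/(1+\xi).
$$
In particular, $Q_2\le C\|u\|^2$. We may thus assume $\|u\|\ge C_3\epsilon_2$, where $C_3$ is chosen large below. By (5), $u\in\mathcal U$, so $\|\hat u\|\ge\|u\|$.

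We first show that $\hat u$ is nearly parallel to $u$. Both $\hat u$ and $0$ belong to $\mathcal U$. Hence there are $w',w''$ for which $G'=G(w',\hat u)$ and $G''=G(w'',0)$ have operator norm at most $2\epsilon_2$. Let $\Pi$ be the orthogonal projection onto the span of $u$ and $\hat u$. This span has dimension at most two, so
$$
\mathbb E_x(\|\Pi G'_x\|^2+\|\Pi G''_x\|^2)\le16\epsilon_2^2 .
$$
Choose a stratum in which both projected norms are at most $4\epsilon_2$. Because $D_x$ is affine, there is a nonzero triple with $a_1+a_2+a_3=0$ and
$$
a_1D_x(w_x)+a_2D_x(w'_x)+a_3D_x(w''_x)=0 .
$$
For $\psi=a_1u+a_2\hat u$, this says $\psi h_*=-a_2G'_x-a_3G''_x$. Taking the inner product with $\psi$ and using $h_*\ge c$ gives
$$
\|\psi\|\le C\epsilon_2(|a_1|+|a_2|).
$$
If $\omega$ is the angle between the lines spanned by $u$ and $\hat u$, then also $\|\psi\|\ge\max(|a_1|,|a_2|)\|u\|\sin\omega$. Since $(a_1,a_2)\ne0$, we conclude that $\sin\omega\le C/C_3$.

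For $C_3$ large, $\varphi$ is thus close enough to $\pm u/\|u\|$ that
$$
|\langle D_x(w_x),\varphi\rangle|=|\langle uh_*(x,\cdot),\varphi\rangle|\ge c\|u\|\quad\text{in every stratum}.
$$
By (6), the affine function $w\mapsto\langle D_x(w),\varphi\rangle$ has absolute value at most $2\epsilon_2$ on $I_x$. Its slope $b_x$ therefore satisfies
$$
|b_x|d_x\le2\epsilon_2,\qquad|b_x||w_x-\bar w_x|\ge c\|u\|/2 .
$$
It follows that
$$
d_x\|h_1-h_0\|\le\frac{C\epsilon_2}{\|u\|}\|D_x(\bar w_x)-D_x(w_x)\|\le\frac C{C_3}\|D_x(\bar w_x)\|+C\epsilon_2 .
$$
For $C_3$ large, this gives $V_2\le V_1/10+C\epsilon_2^2$. Nonconfirmation and (7) give $\frac34V_1\le\frac52V_2+6\epsilon_2^2$. Hence $Q_2\le V_1\le C\epsilon_2^2$.

### B.3 Completion of the proof

We have shown that $M_2$ is not selected under $M_1$, and that $M_1$ is not confirmed under $M_2$. This proves assertion 2. If $P\in M_2$ and $M_1$ is selected, then $Q_2=0$ and $Q_1\le4\epsilon_1$. If $P\in M_1$ and the choice is unconfirmed, then $Q_1=0$ and $Q_2\le C\epsilon_2^2$. Theorem 1 and the inclusion $M_\phi\subset M_1$ give assertions 1 and 3. ∎

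## C Proof of Theorem 3

The upper bounds follow from Theorem 2. For $\Delta_n^Y$, reject when $M_2$ is selected. For $\Delta_n^R$, reject when $M_1$ is confirmed. For $\Delta_n^\phi$, reject when either choice is confirmed. The inequality $\Delta_n^{\rm sel}\le\Delta_n^Y$ holds because $\mathcal A_1(\Delta)\subset\mathcal F\cap M_1$.

### C.1 Reduction for the lower bounds

In this appendix, $A_s$ and $B_s$ denote six times the arrays of Section 2. Equations (1)–(3) are unaffected by this scaling. Every construction has total mass $\sum_s(\mathbb E_x\mathbb E_yA_s+\mathbb E_xB_s)=6$. Its entries lie in $[3/4,5/4]$ when the amplitude $\delta$ is at most $1/4$, so it defines a law in $\mathcal F$. All second-wave odds will lie in $[1/2,5/3]$.

Replace the sample size by a Poisson variable with mean $10n$, which is at least $n$ with probability above $0.99$. Cell counts are then independent, with means $\lambda A_s$ and $K\lambda B_s$, where $\lambda=10n/(6JK)$.

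It suffices to give priors that place mass at least $0.98$ on the respective sets and whose mixtures are within $0.2$ in total variation. The two maximal error probabilities then sum to more than $1/2\ge2\alpha$. We repeatedly use the following identity for product Poisson laws:
$$
\int\frac{dP_\mu\,dP_{\mu'}}{dP_\nu}=\exp\sum_e\frac{(\mu_e-\nu_e)(\mu'_e-\nu_e)}{\nu_e}. \tag{8}
$$
In Sections C.2 and C.3, $t_y$ takes each of the values $\pm1$ at $\lfloor K/2\rfloor$ levels and is zero at any remaining level. Put $\beta=\mathbb E_yt_y^2\ge2/3$.

### C.2 Testing distinguishability

For an integer $L\ge1$, put $b=(10L)^{-2}$ and $u_j=\{1-\cos(j\pi/L)\}/2$ for $0\le j\le L$. Lagrange interpolation gives coefficients $c_j$, of sign $(-1)^j$, such that
$$
q(-b)=\sum_jc_jq(u_j)
$$
for every polynomial $q$ of degree at most $L$. Taking $q=1$ gives $\sum_jc_j=1$. Taking the Chebyshev polynomial $q(u)=T_L(1-2u)$ gives
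$$
\sum_j|c_j|=T_L(1+2b)\le\cosh(2L\sqrt b)=\cosh(0.2).
$$
Let $\nu_0$ place masses proportional to $c_j^+$ at $u_j$. Let $\nu_1$ place masses proportional to $1$ at $-b$ and to $c_j^-$ at $u_j$. These probability measures have the same first $L$ moments, and $\nu_1\{-b\}\ge0.99$.

Draw $U_x$ independently from $\nu_0$ under the first prior and from $\nu_1$ under the second. Set
$$
A_0=1-\delta U_xt_y,\qquad A_1=1+t_y/4,\qquad A_*=1,\qquad B_s=1 .
$$
Under the first prior, $U_x\ge0$, so $A_*$ is a convex combination of $A_0$ and $A_1$ in each stratum. The law belongs to $M_\phi$, with $\xi=1$.

Under the second prior, the law belongs to $M_1$, with $\xi=1$, $\xi_*=1+t/2$ and $\zeta=(0,1)$. If $U_x=-b$, then $\mathbb E_y|D_x(w)|\ge\delta b\beta/2$ for all $w\in[0,1]$. By Markov's inequality, at least half the strata have this property with probability at least $0.98$. On that event, Lemma 2(i) gives $\mathrm{KLIC}_{M_2}\ge c\delta^2/L^4$.

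Choose $\delta^2=\min\{1,J/n\}/16$, so that $\vartheta=\lambda K\beta\delta^2\le1$. Apply (8) within one stratum, with reference value $U_x=0$. The squared $L^2$ distance between the two mixture likelihood ratios is
$$
\sum_{j>L}\frac{\vartheta^j}{j!}\Big(\int u^j\,d\nu_0-\int u^j\,d\nu_1\Big)^2\le\frac8{(L+1)!}.
$$
The total variation distance over all strata is at most $J\sqrt{2/(L+1)!}$, which is below $0.2$ for $L=\lceil C\log J\rceil$. Since $M_\phi\subset M_2$, this proves the lower bounds for both $\Delta_n^\phi$ and $\Delta_n^R$.

### C.3 Selection when $K<12$

We use paired signs as in Paninski (2008). Pair the strata and give the two members of each pair opposite random signs $\sigma_x$, independently over pairs. An unpaired stratum has $\sigma_x=0$.

The first prior is a point mass at
$$
A_0=A_1=1,\qquad A_*=1+\delta t_y,\qquad B_s=1 . \tag{9}
$$
This law belongs to $M_1$, with $\xi=1$, $1+\xi_*=2/(1+\delta t)$ and $\zeta=(1/2,1/2)$. Lemma 2(i) gives $\mathrm{KLIC}_{M_2}\ge c\delta^2$.

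Under the second prior, set
$$
A_a=1+(-1)^a\delta\sigma_xt_y,\qquad A_*=1+\delta\sigma_x^2t_y,\qquad B_s=1+\delta\beta\sigma_x/2 .
$$
This law belongs to $M_2$: take $\xi_a=1+(-1)^at/2$ and $\zeta_a=\{1+(-1)^a\sigma_x\}/2$. Lemma 2(ii) gives $\mathrm{KLIC}_{M_1}\ge c\delta^2$.

In (8), with reference law (9), each pair contributes a factor $\cosh\vartheta$ after averaging over its sign, where $\vartheta\le Cn\delta^2/J$. An unpaired stratum contributes at most $\exp(Cn\delta^2/J)$. The chi-squared divergence is therefore at most
$$
\exp(Cn^2\delta^4/J+Cn\delta^2/J)-1 .
$$
It is as small as required when $\delta^2=c\min\{1,\sqrt J/n\}$ with $c$ small. This proves the selection bound for $K<12$.

### C.4 Selection when $K\ge12$

The following lemma is a version of the erasure comparison of Polyanskiy and Wu (2020). We include its proof. Here $I$ denotes mutual information.

**Lemma 3.** *Let $(H,\Lambda)$ take finitely many values. Given $(H,\Lambda)$, let the counts $N_e$ be independent Poisson variables with means $\Lambda_e$. Suppose that $\Lambda_e\in\{\lambda(1-\delta),\lambda(1+\delta)\}$ for $e$ in a fixed set $\mathcal E$, where $\delta\le1/4$ and $p=4\lambda\delta^2\le1/2$. Let $W$ reveal each $\Lambda_e$, $e\in\mathcal E$, independently with probability $p$, and reveal all other means. Then $I(H;(N_e))\le I(H;W)$.*

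**Proof.** Fix $e\in\mathcal E$. By (8), the chi-squared divergence between its two Poisson laws, in either order, is at most $\exp(16\lambda\delta^2/3)-1\le2p$. By convexity of $1/t$, two mixtures of these laws with weights $q,q'$ have chi-squared divergence at most $2p(q-q')^2$. Pinsker's inequality then bounds their Kullback–Leibler divergence by $p$ times that between the mixing distributions.

Averaging over $H$, conditionally on the observations $W'$ at the other cells, gives
$$
I(H;N_e\mid W')\le p\,I(H;\Lambda_e\mid W').
$$
The right side is the conditional information obtained by revealing $\Lambda_e$ with probability $p$. By the chain rule, we may replace the counts in $\mathcal E$ one at a time without decreasing the information. Data processing handles the other cells. ∎

**Construction.** Let $k=1+\lfloor\log_{12}K\rfloor$, so that $k\ge2$ and $4k+4\le K<12^k$. Choose

- disjoint sets of strata $\mathcal X_0,\dots,\mathcal X_{2k}$, of common even size $\beta'J$;
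- disjoint sets of levels $\mathcal Y_1,\dots,\mathcal Y_{2k},\mathcal Y',\mathcal Y''$, of common even size $\beta K$.

We can arrange that $\beta,\beta'\ge1/(4k+4)$. Split each set into pairs and give the members of each pair opposite random signs, independently over pairs. Call these signs $\sigma_x$ and $t_y$, and set them to zero outside the chosen sets. Give every stratum a further independent uniform sign $z_x$. Write $e_0=1$, $e_1=-1$ and $e_*=z_x$.

For $\theta\in\{1,-1\}$, define the prior $\Pi_\theta$ by $A_s=1+\delta U_s$, where
$$
U_s(x,y)=\begin{cases}
\sigma_xt_y,&x\in\mathcal X_{j-1},\ y\in\mathcal Y_j,\ 1\le j\le 2k,\\
-\sigma_xt_y,&x\in\mathcal X_j,\ y\in\mathcal Y_j,\ 1\le j\le 2k,\\
e_s\sigma_xt_y,&x\in\mathcal X_k,\ y\in\mathcal Y',\\
e_sz_xt_y,&y\in\mathcal Y'',\ s\ne*,\ \theta=1,\\
0,&\text{otherwise},
\end{cases}
$$
and by
$$
B_s(x)=1+\tfrac14\delta\beta\sigma_x\big(1\{x\in\mathcal X_0\}-\theta\,1\{x\in\mathcal X_{2k}\}\big).
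$$

**Membership in the models.** Let $\xi=1+\gamma t/4$, where $\gamma$ equals $\gamma_j$ on $\mathcal Y_j$, equals $\gamma'$ on $\mathcal Y'$, and is zero elsewhere. Put $\gamma_0=\gamma_{2k+1}=0$. For $x\in\mathcal X_i$,
$$
\mathbb E_y(A_a\xi)=1+\tfrac14\delta\beta\sigma_x\big(\gamma_{i+1}-\gamma_i+e_a\gamma'1\{i=k\}\big). \tag{10}
$$
This average equals one in the remaining strata. In both cases below, take $\zeta_a=(1+e_az_x)/2$.

If $\theta=1$, then (1) holds with $\gamma_1=\dots=\gamma_{2k}=1$ and $\gamma'=0$. The sum $\sum_a\zeta_aA_a$ equals $A_*$ off $\mathcal Y''$. On $\mathcal Y''$ it equals $1+\delta t_y$, while $A_*=1$. Thus (3) holds with $\xi_*=\xi+2\delta t\,1_{\mathcal Y''}$, and the law belongs to $M_1$.

If $\theta=-1$, take $\gamma_j=1$ for $1\le j\le k$ and $\gamma_j=-1$ for $k<j\le2k$. For group $a$, take $\gamma'=2e_a$. By (10), equation (1) holds. Equation (2) holds directly, so the law belongs to $M_2$.

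**Separation from the other model.** Let $\theta=1$, $x\in\mathcal X_k$ and $v=1-2w$. The levels in $\mathcal Y'$ and $\mathcal Y''$ give
$$
\mathbb E_y|D_x(w)|=\tfrac12\delta\beta(|z_x-v|+|v|)\ge\tfrac12\delta\beta .
$$
If $\theta=-1$, then $\mathbb E_x\{\sigma_x(A_0+A_1)\}=0$ for every $y$, while $\mathbb E_x\{\sigma_x(B_0+B_1)\}=\delta\beta\beta'$. In both cases, Lemma 2 gives a gap of at least $c\delta^2/k^4$.

**Closeness of the mixtures.** Take $\delta^2=c_0\min\{1,\sqrt{JK}/n\}$, with $c_0$ small. Define an auxiliary prior $\Pi'$ from $\Pi_{-1}$ by replacing $U_s(x,y)$ with independent uniform signs for $y\in\mathcal Y''$ and $s\ne*$. It is used only as a prior on Poisson means. By (8), the chi-squared divergence of its mixture from that of $\Pi_{-1}$ is at most
$$
\cosh(\lambda\delta^2)^{2JK}-1\le\exp(Cc_0^2)-1 . \tag{11}
$$

Let $H$ choose uniformly between $\Pi_1$ and $\Pi'$. Apply Lemma 3, taking $\mathcal E$ to be the cells with $U_s\ne0$. This set is the same under both priors.

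Form a bipartite multigraph whose vertices are the pairs of strata, the unpaired strata and the pairs of levels. Each revealed cell of $\mathcal E$ is an edge. At most twelve cells join any two vertices. Call the graph *good* if it has no cycle, including double edges, and no path through $k$ level vertices. Put $\rho=(12p)^2JK\le Cc_0^2$. Counting cycles and paths gives, for $\rho\le1/12$,
$$
P(\text{not good})\le\sum_{j\ge1}\rho^j+K\rho^{k-1}\le146\rho . \tag{12}
$$

We claim that, given a good graph, the revealed values have the same law under both priors. These values amount to one sign per edge and one *end sign* per vertex of $\mathcal X_0\cup\mathcal X_{2k}$, read from $B_s$. The end sign is $\sigma_x$ in $\mathcal X_0$ and $-\theta\sigma_x$ in $\mathcal X_{2k}$, for a fixed member $x$ of the pair. It suffices to compare the expected product of each subfamily of these signs.

Let $F''$ be the edges of the subfamily that meet $\mathcal Y''$, and let $F$ be its other edges. Average over the signs $\sigma$ and over the signs $t$ outside $\mathcal Y''$. Under either prior, the expectation vanishes unless the vertices of odd degree in $F$ are exactly those whose end signs were chosen.

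Suppose that they are. Every leaf of the forest $F$ then lies in $\mathcal X_0\cup\mathcal X_{2k}$. A path in $F$ from such a leaf to $\mathcal X_k$ would pass through at least $k$ level vertices. Hence $F$ avoids $\mathcal X_k$, which has two consequences:

- No edge of $F$ involves a sign $z_x$.
- Each component of $F$ stays on one side of $\mathcal X_k$. Each has an even number of vertices of odd degree, so the factors $\theta$ cancel.

If $F''$ is empty, the two expectations therefore agree. If $F''$ is nonempty, the expectation under $\Pi'$ is zero by independence. Under $\Pi_1$, the forest $F''$ has a leaf whose sign $z_x$ or $t_y$ occurs exactly once in the product, so that expectation is also zero. This proves the claim.

The graph is independent of $H$, so Lemma 3 and (12) bound the information about $H$ in the counts by $146\rho\log2$. By Pinsker's inequality, the total variation distance between the mixtures of $\Pi_1$ and $\Pi'$ is at most $Cc_0$. Together with (11), this makes the mixtures of $\Pi_1$ and $\Pi_{-1}$ as close as required. Since $k\le C\log K$, the selection bound follows.

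### C.5 Imposing the identification conditions

Each identification condition of Wang, Liu and Luo (2026) is implied by the nonvanishing of finitely many polynomials in the model parameters. None of these is identically zero, even on $M_\phi$. For completeness, take $Y_2=x$ in the strata $x\le K$. For the mixture-separation and rank-two conditions, take $Y_2=Y_1+1$ and give levels 1 and 2 different response probabilities. The conditions therefore hold together on a dense subset of the parameter space of each model.

Our priors have finite support, and their support points satisfy the bounds involving $\eta$ strictly. Each support point can thus be moved into that dense subset by an arbitrarily small change within its model and within $\mathcal F$. Such changes have arbitrarily small effects on the total variation bounds and on the $L^1$ distances used in Lemma 2. ∎

## D Proof of Proposition 1

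Take the law (9) with $K=2$ and a small fixed $\delta$. It belongs to $\mathcal A_1(c\delta^2)$ for every $J$. The law of $(X,S_1)$ is a free factor in both models and cancels from $LR_n$. We compare the likelihoods of $S_2$ given $(X,S_1)$.

Under $M_1$, write $\pi(y)$ for the response probability within one level of $R_1$. A recorded value $y$ has likelihood at most $\pi(y)$, and a missing value has likelihood at most $1-\min_y\pi(y)$. If the frequencies of $S_2$ in that level are $p=(p_1,p_2,p_*)$, its average log-likelihood is at most
$$
\Psi(p)=\max_\pi\{p_1\log\pi(1)+p_2\log\pi(2)+p_*\log(1-\min_y\pi(y))\}.
$$
The function $\Psi$ is continuous at $p^\circ=(1/4,1/4,1/2)$, where it equals $\frac14\log\frac13+\frac12\log\frac23$. The frequencies in both levels are $p^\circ+O(\delta)+o_p(1)$.

Under $M_2$, choose response probabilities $(1,1/3)$ for $Y_1=0$ and $(1/3,1)$ for $Y_1=1$. Since $n/J\to0$, all but $o_p(n)$ observations are alone in their stratum. In the other strata, take $Y_2$ uniform, which gives every observation likelihood at least $1/6$.

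In a singleton stratum, concentrate $Y_2$ on the recorded value, or on the level with response probability $1/3$ if the value is missing. If $R_1=0$ and $Y_2$ is recorded, also concentrate $Y_1$ on the group whose response probability at that value is one. The average log-likelihood is then $\Psi(p^\circ)+o_p(1)$ among first-wave respondents, and $\frac12\log\frac23+o_p(1)$ among nonrespondents. The latter make up one third of the population. Hence
$$
LR_n/n\le-\tfrac1{12}\log3+g(\delta)+o_p(1),
$$
where $g(\delta)\to0$ as $\delta\to0$. Choosing $\delta$ small enough completes the proof. ∎
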